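\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mER}{\hat{m}_\mathrm{ER}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Coalescence breaks the finite-variance branching-process laws on homogeneous finite-range lattices in up to four dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Critical spreading on a network is routinely summarized by a branching process for its total activity. Coalescence biases this summary, but one may hope that it only shifts the critical value of the branching parameter. We prove that it does more in every translation-invariant branching network of finite range on $\Z^d$ with $d\leq4$, that is, in oriented bond percolation. At the true critical point, the probability that an avalanche has size at least $n$ exceeds the law $n^{-1/2}$ of a finite-variance branching process by an unbounded factor. For infinitely many $n$, this factor is at least a power of $\ln n$ if $d\leq3$, and a power of $\ln\ln n$ if $d=4$. The response to weak input and the mean subcritical avalanche size show the same excess along sequences, and the mean activity of a critical avalanche is unbounded. We assume nothing about the spatial extent of avalanches or the existence of critical exponents. The range of dimensions is optimal, because these laws are known to hold for sufficiently spread-out networks with $d\geq5$.
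\end{abstract}
\maketitle

\section{Introduction}

Epidemics and neural avalanches are often observed through one number per time step, the count of active units. The standard macroscopic model for this count is the branching process~\cite{harris1963}. At criticality and with finite offspring variance, its mean activity stays constant and its avalanche sizes have the exponent $3/2$. These laws, and the fitted branching parameter, are used to judge how close a system is to criticality~\cite{beggs2003,wilting2018}.

In a microscopic network, two active nodes can activate the same target. Zierenberg, Wilting, Priesemann and Levina analyzed this coalescence for all-to-all connectivity~\cite{zierenberg2020}. They found that it biases estimates of the branching parameter in driven networks. For isolated avalanches at or below criticality, the bias disappeared with growing system size. They attributed this to the growing number of connections per node, and pointed out that real networks may be sparse.

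For finite connectivity, two outcomes are conceivable. Coalescence may merely move the critical point, so that a branching process with adjusted parameters describes large avalanches. Alternatively, it may invalidate the branching-process laws themselves. On a $d$-dimensional lattice, field theory predicts the first outcome for $d>4$, different exponents for $d<4$, and logarithmic corrections for $d=4$~\cite{hinrichsen2000,janssen2004}. Simulations of structured networks trace such deviations to local coalescence~\cite{zeraati2024}. The first outcome has been proved for $d\geq5$ and sufficiently spread-out connections~\cite{nguyen1993,barsky1991,hofstad2003}.

The closest rigorous result in low dimensions is Sakai's hyperscaling inequality~\cite{sakai2002,sakai2018}. It shows that an avalanche obeying the branching-process laws must have radius at least of order $t^{2/d}$ at time $t$. This is impossible for $d=1$, where much more is known~\cite{dtt2018}. For $d=2,3$ it gives a contradiction only under a further assumption on the radius, such as diffusive growth. For $d=4$ even that assumption is not enough. The inequality thus leaves open whether the total activity, which contains no spatial information, can follow the branching-process laws in two, three or four dimensions.

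Here we prove that it cannot, for any translation-invariant connectivity of finite range (Sec.~\ref{secMain}). The proof is nonperturbative and plays two effects of coalescence against each other. If the laws hold, coalescence must be rare. This forces the displacement along a line of descent to be widely dispersed, first in its interior (Sec.~\ref{secInterior}) and then as a whole (Sec.~\ref{secGlue}). But rare coalescence also lets a line of descent turn sharply, which limits its displacement to the diffusive scale (Sec.~\ref{secDiffusive}). For $d\leq4$ the two requirements conflict. Known methods then carry the conflict over to each macroscopic observable (Sec.~\ref{secLaws}). We discuss the scope of the result in Sec.~\ref{secDiscussion}.

\section{Model and methods}

\subsection{Branching network on a lattice}
\label{secModel}
The nodes are the points of $\Z^d$. Let $D$ be a probability distribution on $\Z^d$ whose support has at least two points and lies in $[-L,L]^d$. No symmetry is required. A node $x$ that is active at time $t$ activates $y$ at time $t+1$ with probability $mD(y-x)$, independently for all $x,y,t$. A node is active exactly when it receives at least one activation. This is the branching network of Ref.~\cite{zierenberg2020} with lattice connectivity, and $m$ is the microscopic branching parameter.

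Equivalently, the edge from the site $(x,t)$ to the site $(y,t+1)$ is \emph{open} with probability $mD(y-x)$. We write $\to$ for connection by an open directed path, possibly of length zero. The avalanche started at $o=(0,0)$ consists of the sets $\xi_t=\{x:o\to(x,t)\}$. Its activity is $A_t=|\xi_t|$ and its size is $S=\sum_{t\geq0}A_t$. We set
\begin{equation}
p_t(x)=P[x\in\xi_t],\quad \kappa_t=\max_xp_t(x),\quad M_t=\langle A_t\rangle,\quad \theta_t=P[A_t>0],\quad \chi(m)=\langle S\rangle .
\end{equation}
The critical point is $m_c=\inf\{m:P[S=\infty]>0\}$. Standard comparisons with a branching process and with planar oriented percolation~\cite{durrett1984} give $1\leq m_c<1/\max D$. Unless stated otherwise, $m=m_c$. The letters $c,C$ denote positive constants that depend only on $d$ and $D$ and may change from line to line.

In the driven network, each node is also activated externally with probability $1-e^{-h}$ per step. In the stationary state, a site is active if and only if it can be reached from an external activation. The map $(x,t)\mapsto(-x,-t)$ exchanges forward and backward clusters, so the rate per node is
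\begin{equation}
a(m,h)=1-\langle e^{-hS}\rangle .
\end{equation}

\subsection{Branching-process laws}
If avalanches behaved like a finite-variance branching process whose distance to criticality is comparable to $m_c-m$, we would have~\cite{harris1963}
\begin{equation}\label{eqLaws}
P[S\geq n]\leq\frac{C}{\sqrt n},\qquad a(m_c,h)\leq C\sqrt h,\qquad \chi(m_c-\epsilon)\leq\frac C\epsilon,\qquad M_t\leq C .
\end{equation}
All four bounds hold in the infinite all-to-all network. The second and third also describe the expected-rate estimator $\mER=1-h/a$ of Ref.~\cite{zierenberg2020}, which tends to $1-1/\chi$ as $h\to0$.

\subsection{Basic inequalities}
Edges in disjoint time intervals are independent. Splitting a path at an intermediate time therefore gives~\cite{sakai2018}
\begin{equation}\label{eqSub}
p_{s+t}\leq p_s*p_t,\qquad M_{s+t}\leq M_sM_t,\qquad \kappa_{s+t}\leq\theta_s\theta_t .
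\end{equation}
At $m_c$ we have $M_t\geq1$ for all $t$. Otherwise $M_t<1$ would persist slightly above $m_c$, and avalanches would die out there.

By Harris' inequality~\cite{harris1960}, two increasing events are positively correlated, and so are two decreasing events. Conditioning on a decreasing event can thus only lower the probability of an increasing one. We also use the tree-graph inequality~\cite{aizenman1984} and its time reverse: for any sites $\mathbf{x},\mathbf{x}'$,
\begin{equation}\label{eqTree}
P[o\to\mathbf{x},\,o\to\mathbf{x}']\leq\sum_{\mathbf{y}}P[o\to\mathbf{y}]\,P[\mathbf{y}\to\mathbf{x}]\,P[\mathbf{y}\to\mathbf{x}'] .
\end{equation}

\subsection{Lineages}
Because of coalescence, two sites may be joined by several open paths. To select one, we order the support of $D$ and compare paths lexicographically by their steps. A path is a \emph{lineage} if it is the first open path between its endpoints. Every piece of a lineage is a lineage. Hence two lineages that meet twice agree in between, and the lineages starting at $o$ form a tree.

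Let $W(\pi)$ be the probability that the path $\pi$ is a lineage. This weight is translation invariant, and its sum over all paths from $o$ to $(x,t)$ is $p_t(x)$. For a concatenation $\alpha\beta$, independence gives
\begin{equation}\label{eqW}
W(\alpha\beta)\leq W(\alpha)W(\beta).
\end{equation}
Given that $\pi$ is open, being a lineage is a decreasing event of the other edges. A \emph{bypass} of $\pi$ is an open path of length at least two that meets $\pi$ exactly at its own two endpoints.

\section{Results}

\subsection{The branching-process laws fail in up to four dimensions}
\label{secMain}

\begin{theorem}\label{thmMain}
Consider any network of Sec.~\ref{secModel} with $d\leq4$. Put $\cL(n)=\ln n$ if $d\leq3$, and $\cL(n)=\ln\ln n$ if $d=4$. There is $c>0$ such that, for infinitely many integers $n$,
\begin{equation}\label{eqMain}
P[S\geq n]\geq\frac{\cL(n)^c}{\sqrt n},\qquad a(m_c,h)\geq\cL(n)^c\sqrt h,\qquad \chi(m_c-\epsilon)\geq\frac{\cL(n)^c}{\epsilon},
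\end{equation}
where $h=1/n$ and $\epsilon=1/\sqrt n$. Moreover, $\sup_tM_t=\infty$ at $m_c$. Thus each of the four bounds in Eq.~\eqref{eqLaws} fails.
\end{theorem}

The main step is to limit how long a critical network can imitate a branching process.

\begin{theorem}\label{thmHorizon}
Consider any network of Sec.~\ref{secModel}, in any dimension, at $m=m_c$. Suppose that $K\geq2$ and
\begin{equation}\label{eqHyp}
M_t\leq K,\qquad \theta_t\leq\frac{K}{t+1}\qquad\text{for }0\leq t\leq T .
\end{equation}
Then $\sum_{t=1}^Tt^{1-d/2}\leq\exp(K^C)$.
\end{theorem}

We assume Eq.~\eqref{eqHyp} until the end of Sec.~\ref{secDiffusive}, and we may take $T\geq36$. We write $X\lesssim Y$ for $X\leq K^CY$. By Eq.~\eqref{eqSub}, for $s,t\leq T$,
\begin{equation}\label{eqBasic}
\kappa_t\lesssim(t+1)^{-2},\qquad \kappa_{s+t}\leq\|p_s*p_t\|_\infty\leq K\kappa_t,\qquad \kappa_{2t}\leq\|p_t\|_2^2\leq K\kappa_t .
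\end{equation}
We measure the amount of coalescence by
\begin{equation}
\nabla=\sum_{t=0}^T(t+1)\kappa_t\geq1,
\end{equation}
a variant of the triangle diagram~\cite{aizenman1984}. Equation~\eqref{eqBasic} gives only $\nabla\lesssim\ln T$. The next two subsections remove the dependence on $T$.

For $n\leq T$, a \emph{typical lineage of length $n$} is a random path $\gamma$ from $o$ with law $W/M_n$. By Eq.~\eqref{eqW} and $1\leq M_t\leq K$, its piece between any two fixed times has law at most $K^2W$, up to translation. We write $\mu^n_{s,t}$ for the law of the displacement $\gamma_t-\gamma_s$. Finally, let $N_s(x,n)$ be the number of sites at time $s$ that lie on an open path from $o$ to $(x,n)$. Then
\begin{equation}\label{eqWidth}
\sum_x\langle N_s(x,n)\rangle=M_sM_{n-s}\leq K^2 .
\end{equation}

\subsection{Rare coalescence disperses the interior of a lineage}
\label{secInterior}
Equation~\eqref{eqWidth} says that few parallel paths lead to a typical active site. We show that a concentrated displacement would create such paths.

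\begin{lemma}\label{lemInterior}
For $0\leq u\leq n\leq T$,
\begin{equation}
\sum_\ell\ell\,\|\mu^n_{u-\ell,u+2\ell}\|_2^2\lesssim\ln(e\nabla),
\end{equation}
where the sum runs over $1\leq\ell\leq\min\{u,(n-u)/2\}$.
\end{lemma}

\begin{proof}
Fix $\ell$, and put $\eta=1/(2\nabla)$ and $k=\lfloor\eta\ell\rfloor$. For $y\in\xi_{u-\ell}$, the \emph{family} $F_y$ consists of the points of $\xi_u$ whose lineage from $o$ passes through $(y,u-\ell)$. We order the families by the lineages of their ancestors $y$. \emph{Subfamilies} are defined in the same way with $u-k$ in place of $u-\ell$. Each lies in one family.

Let $\gamma$ be the lineage from $o$ to $(x,n)$, if it exists, and let $E_{xy}$ be the event that it exists and $\gamma_{u-\ell}=y$. This happens exactly when $F_y$ is the first family connected to $(x,n)$. Let $\cG_y$ record all edges outside the time slab $[u,u+\ell]$, and all edges in the slab that start at a site reachable from a family before $F_y$. Given $\cG_y$, the unrecorded edges keep their independent laws. Put $q_{xy}=P[E_{xy}|\cG_y]$, which is zero if $y\notin\xi_{u-\ell}$.

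\emph{Step 1: displacement.} Let $q_{xyz}=P[E_{xy},\gamma_{u+2\ell}=y+z\,|\,\cG_y]$. It vanishes unless four independent recorded events occur:
\begin{itemize}
\item $o\to(y,u-\ell)$;
\item $(y,u-\ell)$ reaches time $u$;
\item $(y+z,u+2\ell)$ is reached from time $u+\ell$;
\item $(y+z,u+2\ell)\to(x,n)$.
\end{itemize}
Their joint probability, summed over $x$ and $y$, is $M_{u-\ell}\theta_\ell^2M_{n-u-2\ell}\leq K^4/\ell^2$. Also $M_n\mu^n_{u-\ell,u+2\ell}(z)=\sum_{x,y}\langle q_{xyz}\rangle$. We apply the Cauchy--Schwarz inequality and sum over $z$, using $\sum_zq_{xyz}^2\leq q_{xy}^2$ and $M_n\geq1$. This gives
\begin{equation}\label{eqCS}
\ell^2\|\mu^n_{u-\ell,u+2\ell}\|_2^2\leq K^4\sum_{x,y}\langle q_{xy}^2\rangle .
\end{equation}

\emph{Step 2: parallel paths.} Let $U_x=\{z:(z,u+\ell)\to(x,n)\}$, and condition on $\cG_y$. If an earlier family reaches $U_x$, then $q_{xy}=0$. Otherwise $E_{xy}$ is the union of the events $\{f\to U_x\}$ over the subfamilies $f\subseteq F_y$. A connecting path cannot touch the cluster of the earlier families. These are therefore increasing events of the unrecorded edges, with probabilities at most
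\[
r_{xf}=\sum_{v\in f}\sum_{z\in U_x}p_\ell(z-v).
\]
List these events in some order, and let $b_f\leq r_{xf}$ be the probability that the event of $f$ is the first in the list to occur. Then $\sum_fb_f=q_{xy}$. Color the subfamilies red or blue by fair coins. By Harris' inequality, a red and a blue event both occur with probability at least $(\sum_{\rm red}b_f)(\sum_{\rm blue}b_f)$. Averaged over colorings, this product is $(q_{xy}^2-\sum_fb_f^2)/4$.

If two of the events occur, one belongs to a subfamily that does not contain $\gamma_u$. Some site counted by $N_u(x,n)$ then has a lineage whose last common time with $\gamma$ is $u-j$, with $k<j\leq\ell$. Call the existence of such a site $J_\ell(x)$. Since the $E_{xy}$ are disjoint for different $y$,
\begin{equation}\label{eqTwo}
\sum_{x,y}\langle q_{xy}^2\rangle\leq4\sum_xP[J_\ell(x)]+\sum_x\Big\langle\sum_fr_{xf}^2\Big\rangle ,
\end{equation}
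where $f$ now runs over all subfamilies.

\emph{Step 3: sum over scales.} A site with a given $j$ can witness $J_\ell(x)$ only for $j\leq\ell<j/\eta$. By Eq.~\eqref{eqWidth},
\begin{equation}\label{eqLoops}
\sum_\ell\frac1\ell\sum_xP[J_\ell(x)]\leq K^2\left[1+\ln(1/\eta)\right].
\end{equation}
For the last term of Eq.~\eqref{eqTwo}, the tree-graph inequality gives
\[
\Big\langle\sum_f|f|^2\Big\rangle\leq M_{u-k}\langle A_k^2\rangle\leq K^4(k+1),\qquad
\sum_xP[z,z'\in U_x]\leq K\sum_{j=0}^T\sum_wp_j(w-z)p_j(w-z').
\]
The sets $U_x$ are independent of the subfamilies. For all $v,v'$, we have $\sum_w(p_\ell*p_j)(w-v)\,(p_\ell*p_j)(w-v')\leq K^3\kappa_{\max(\ell,j)}$. Expanding the square thus yields
\begin{equation}\label{eqSingle}
\sum_\ell\frac1\ell\sum_x\Big\langle\sum_fr_{xf}^2\Big\rangle\lesssim\sum_{\ell=1}^T\Big(\eta+\frac1\ell\Big)\sum_{j=0}^T\kappa_{\max(\ell,j)}\lesssim\eta\nabla+\sum_\ell\ell^{-2}\lesssim1 .
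\end{equation}
Equations~\eqref{eqCS}--\eqref{eqSingle} prove the lemma.
\end{proof}

We also need this bound for intervals with one fixed endpoint. Define
\[
\cE^n_s=\sum_{0\leq t<s}(s-t)\|\mu^n_{t,s}\|_2^2+\sum_{s<t\leq n}(t-s)\|\mu^n_{s,t}\|_2^2 .
\]
With $\ell=\lfloor(t-s)/3\rfloor$, the finite range gives $\mu^n_{s,t}\leq\mu^n_{s,s+3\ell}*\mathbf{1}_{[-2L,2L]^d}$. Summing Lemma~\ref{lemInterior} over $u$, and bounding the terms with $t-s\leq2$ trivially, we obtain
\begin{equation}\label{eqGood}
\sum_{s=0}^n\cE^n_s\lesssim n\ln(e\nabla).
\end{equation}

\subsection{Gluing extends the dispersion to whole lineages}
\label{secGlue}
Lemma~\ref{lemInterior} concerns short pieces of long lineages, and these might differ from typical short lineages. We exclude this by inserting a short lineage into a long one.

\begin{lemma}\label{lemNabla}
$\nabla\leq K^C$.
\end{lemma}

\begin{proof}
Let $\Lambda\geq2\ln(e\nabla)$ be a parameter and put $\delta=e^{-\Lambda}$, so that $\delta\nabla\leq\Lambda^{-1/2}$. No implied constant below depends on $\Lambda$.

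\emph{Step 1: regular scales.} By Eq.~\eqref{eqGood}, choose $s_0\in[T/3,2T/3]$ with $\cE^T_{s_0}\lesssim\Lambda$. For $1\leq i\leq T/3$ put
\[
e_i=i\|\mu^T_{s_0-i,s_0}\|_2^2+i\|\mu^T_{s_0,s_0+i}\|_2^2,
\]
so that $\sum_ie_i\lesssim\Lambda$. Partition these integers from left to right into intervals. At each stage take the longest interval $I$ with $\sum_{i\in I}e_i\leq\Lambda^{-4}$, or a single point if there is none. Two consecutive intervals carry more than $\Lambda^{-4}$, so there are $\lesssim\Lambda^5$ intervals.

Call $\ell$ \emph{regular} if its interval $I=[R_0,R]$ satisfies $R_0\leq\delta\ell$ and $9\ell\leq R$. In that case $\sum_{i\in I}e_i\leq\Lambda^{-4}$ and $\ell\geq1/\delta$. In each interval the sum of $1/\ell$ over the other $\ell$ is at most $C\Lambda$. Hence
\begin{equation}\label{eqIrregular}
\sum_{\ell\leq T/3\text{ not regular}}\frac1\ell\lesssim\Lambda^6 .
\end{equation}
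For regular $\ell$, put $\nu_\ell=\mu^{2R}_{R-\ell,R+2\ell}$. In Steps 2--4 we show that
\begin{equation}\label{eqTransfer}
\mu^{9\ell}_{3\ell,6\ell}(Z)\lesssim\Lambda^{-1/2}+\Lambda^6\nu_\ell(Z)\qquad\text{for every }Z\subseteq\Z^d .
\end{equation}

\emph{Step 2: the glued path.} By Eq.~\eqref{eqGood}, choose $s\in[0,2\ell]$ and $s'\in[7\ell,9\ell]$ with $\cE^{9\ell}_s,\cE^{9\ell}_{s'}\lesssim\Lambda$. Put $\sigma=R-4\ell+s$ and $\sigma'=R-4\ell+s'$. Sample three independent paths:
\begin{itemize}
\item $\alpha$, the piece $[s_0-\sigma,s_0]$ of a typical lineage of length $T$;
\item $\beta$, the piece $[s,s']$ of a typical lineage of length $9\ell$;
\item $\alpha'$, the piece $[s_0,s_0+2R-\sigma']$ of a typical lineage of length $T$.
\end{itemize}
The outer pieces have length at most $R$. The concatenation $\pi=\alpha\beta\alpha'$, started at $o$, has length $2R$ and junctions at times $\sigma$ and $\sigma'$. Its displacement over $[R-\ell,R+2\ell]$ has law $\mu^{9\ell}_{3\ell,6\ell}$.

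Given $\pi$, sample the edge configuration $\omega$ conditioned on all three pieces being lineages. The joint law $\Q$ satisfies
\begin{equation}\label{eqQ}
\Q[\pi,d\omega]\leq K^6\,\mathbf{1}\{\alpha,\beta,\alpha'\text{ are lineages in }\omega\}\,P[d\omega].
\end{equation}
Given $\pi$, an increasing event of the edges outside $\pi$ has at most its unconditioned probability, by Harris' inequality.

\emph{Step 3: coalescence at the junctions.} Let $X_i=\pi_\sigma-\pi_{\sigma-i}$ and $Y_j=\pi_{\sigma+j}-\pi_\sigma$, for $0\leq i\leq\sigma$ and $0\leq j\leq2R-\sigma$. Let $\rho_i$ and $\rho'_j$ be the $\ell^2$ norms of their laws. Then $i\rho_i^2\leq e_i$ for $i\geq1$.

We also have $\sum_jj\rho_j'^2\lesssim\Lambda$. To see this, write $|\beta|=s'-s$. The terms with $j\leq|\beta|$ sum to at most $\cE^{9\ell}_s$. For larger $j$, the variable $Y_j$ is a sum of two independent displacements, so $\rho_j'$ is at most the norm of either law. This gives $\rho_j'^2\leq K^2\kappa_{|\beta|}\lesssim|\beta|^{-2}$, which we use up to $j=2|\beta|$. Beyond that it gives $j\rho_j'^2\leq2e_{j-|\beta|}$.

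Since $X_i$ and $Y_j$ are independent,
\[
\tau_{ij}:=\big\langle(p_i*p_j)(X_i+Y_j)\big\rangle_\Q\leq\min\big\{K\kappa_{\max(i,j)},\,K^2\rho_i\rho'_j\big\}.
\]
Call $(i,j)$ \emph{balanced} if $\min(i,j)>\delta\max(i,j)$. The first bound shows that, for $j_0\geq1$,
\begin{equation}\label{eqUnbalanced}
\sum_{\substack{\text{unbalanced}\\ \max(i,j)\geq j_0}}\tau_{ij}\lesssim\sum_{j=j_0}^T(\delta j+1)\kappa_j\lesssim\delta\nabla+\frac1{j_0}.
\end{equation}
For fixed $i$, the sum of $1/j$ over balanced pairs is at most $1+2\Lambda$, and likewise with $i$ and $j$ exchanged. The second bound and the Cauchy--Schwarz inequality show that, for any set $I'$ of positive indices,
\begin{equation}\label{eqBalanced}
\sum_{\substack{\text{balanced}\\ i\in I'}}\tau_{ij}\leq K^2\Big(\sum\frac ij\rho_i^2\Big)^{1/2}\Big(\sum\frac ji\rho_j'^2\Big)^{1/2}\lesssim\Lambda^{3/2}\Big(\sum_{i\in I'}e_i\Big)^{1/2}.
\end{equation}

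Write $N_\sigma=N_\sigma(\pi_{2R},2R)$. Any site other than $(\pi_\sigma,\sigma)$ that it counts is reached from $\pi$, and reaches $\pi$, without using edges of $\pi$. Therefore
\[
\langle N_\sigma\rangle_\Q\leq1+\sum_{i,j\geq1}\tau_{ij}\lesssim\Lambda^2 .
\]
Call a bypass \emph{long} at $\sigma$ if it starts at a time at most $\sigma$ and ends after $\sigma+\ell$. The probability that one exists is at most $\sum_{i\geq0,\,j>\ell}\tau_{ij}$. Every balanced pair in this sum has $\delta\ell<i\leq R$, and thus $i\in I$. By Eqs.~\eqref{eqUnbalanced} and \eqref{eqBalanced}, the sum is $\lesssim\Lambda^{-1/2}$.

The same estimates hold at $\sigma'$, with $\alpha'$ in the role of $\alpha$ and $s'$ in the role of $s$. There a bypass is long if it starts before $\sigma'-\ell$ and ends at or after $\sigma'$. Let $G$ be the event that $N_\sigma,N_{\sigma'}\leq\Lambda^3$ and that neither junction has a long bypass. By Markov's inequality, $\Q[G^c]\lesssim\Lambda^{-1/2}$.

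\emph{Step 4: comparison.} On $G$, the lineage $\gamma$ from $o$ to the endpoint of $\pi$ meets $\beta$ during $(\sigma,\sigma+\ell]$ and again during $[\sigma'-\ell,\sigma')$. Both paths are lineages, so they agree in between, and in particular on $[R-\ell,R+2\ell]$. For given $\omega$ and endpoint, the three pieces are determined by the two junction sites. On $G$ there are at most $\Lambda^6$ choices for these. Equation~\eqref{eqQ} therefore gives
\[
\Q[G,\ \pi_{R+2\ell}-\pi_{R-\ell}\in Z]\leq K^6\Lambda^6M_{2R}\,\nu_\ell(Z),
\]
which proves Eq.~\eqref{eqTransfer}.

\emph{Step 5: closing the estimate.} Take $Z=\{z:p_{3\ell}(z)>\Lambda^7\nu_\ell(z)\}$, so that $\nu_\ell(Z)\leq K\Lambda^{-7}$. Write $p_{9\ell}=g+r$, where $r$ collects the weights of the paths whose displacement over $[3\ell,6\ell]$ lies in $Z$. By Eqs.~\eqref{eqTransfer} and \eqref{eqW},
\[
\|r\|_1\lesssim\Lambda^{-1/2},\qquad g\leq\Lambda^7\,p_{3\ell}*\nu_\ell*p_{3\ell}.
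\]
Now $p_{18\ell}\leq g*p_{9\ell}+r*p_{9\ell}$. Young's inequality and Eq.~\eqref{eqBasic} give, for regular $\ell$,
\begin{equation}\label{eqRecursion}
\kappa_{36\ell}\leq\|p_{18\ell}\|_2^2\lesssim\Lambda^{14}\|\nu_\ell\|_2^2+\Lambda^{-1}\kappa_{9\ell}.
\end{equation}
Lemma~\ref{lemInterior}, applied once per interval with $n=2R$ and $u=R$, shows that the sum of $\ell\|\nu_\ell\|_2^2$ over regular $\ell$ is $\lesssim\Lambda^6$. For the other $\ell\leq T/36$ we use $\ell\kappa_{36\ell}\lesssim1/\ell$ and Eq.~\eqref{eqIrregular}. Since $\kappa_t\leq K\kappa_{36\lfloor t/36\rfloor}$,
\[
\nabla\lesssim1+\sum_{\ell\leq T/36}\ell\kappa_{36\ell}\lesssim\Lambda^{20}+\frac{\nabla}{\Lambda}.
\]
Let $K^{C_1}$ be the overall implied factor, and choose $\Lambda=2K^{C_1}+2\ln(e\nabla)$. Then $\nabla\leq2K^{C_1}[2K^{C_1}+2\ln(e\nabla)]^{20}$, which forces $\nabla\leq K^C$.
\end{proof}

\subsection{Rare coalescence limits spreading to the diffusive scale}
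\label{secDiffusive}
We now bound $\kappa_n$ from below by counting lineages according to their lowest point. Cutting a path at an extremum goes back to Hammersley and Welsh~\cite{hammersley1962}. The link between displacement and one-sided paths is familiar from persistence problems~\cite{molchan1999}, and half-space estimates are central to Ref.~\cite{dcp2024}.

\begin{lemma}\label{lemDiffusive}
For $1\leq n\leq T/2$, we have $\kappa_n\geq K^{-C}e^{-C\nabla}n^{-d/2}$.
\end{lemma}

\begin{proof}
Let $\alpha\beta$ be a path of length at most $T$. It is a lineage if $\alpha$ and $\beta$ are lineages and no bypass skips their junction. Given that $\alpha\beta$ is open, all these conditions are decreasing. As $\kappa_t\leq\theta_1<1$ for $t\geq1$, Harris' inequality yields
\begin{equation}\label{eqSuper}
W(\alpha\beta)\geq W(\alpha)W(\beta)\prod_{\substack{i,j\geq1\\ i+j\leq T}}(1-\kappa_{i+j})\geq e^{-C\nabla}W(\alpha)W(\beta).
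\end{equation}

Choose $v\in[-L,L]$ so that $vn$ is the mean of the first coordinate $x_1$ under $p_n/M_n$. Then the positive and negative deviations agree:
\[
\Delta:=\sum_xp_n(x)(x_1-vn)_+=\sum_xp_n(x)(x_1-vn)_- .
\]
Give the site $(x,t)$ the height $x_1-vt$. It changes by at most $2L$ per step. Let $H_t^+$ be the total weight $W$ of the paths of length $t$ from $o$ whose height is strictly lowest at the start. Let $H_t^-$ be that of the paths whose height is strictly lowest at the end.

Consider a path of length $n$ from $o$ with final height $\phi$. Its minimum height over $[s,n]$ grows from at most $0$ to $\phi$ as $s$ goes from $0$ to $n$. It grows by at most $2L$ per step, and only after times $s$ at which the path is strictly lower than at all later times. There are thus at least $\phi_+/(2L)$ such times $s<n$. Likewise, there are at least $\phi_-/(2L)$ times $s>0$ at which the path is strictly lower than at all earlier times. Cutting at these times and using Eq.~\eqref{eqW}, we find
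\[
\Delta\leq2LK\sum_{t=1}^nH_t^+,\qquad \Delta\leq2LK\sum_{t=1}^nH_t^- .
\]
If $\alpha$ is counted by some $H_s^-$ and $\beta$ by some $H_t^+$, the junction is the unique lowest point of $\alpha\beta$. So $\alpha\beta$ determines both pieces, and Eq.~\eqref{eqSuper} gives
\[
\Big(\sum_{s=1}^nH_s^-\Big)\Big(\sum_{t=1}^nH_t^+\Big)\leq e^{C\nabla}\sum_{t=2}^{2n}M_t\leq2Ke^{C\nabla}n .
\]
Hence $\Delta\lesssim e^{C\nabla}\sqrt n$, and the same holds in every coordinate. By Markov's inequality, half of the mass of $p_n$ lies in a box of side $\lesssim e^{C\nabla}\sqrt n$. The total mass is $M_n\geq1$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmHorizon}]
Lemmas~\ref{lemNabla} and \ref{lemDiffusive} give
\[
\sum_{n\leq T/2}n^{1-d/2}\leq K^Ce^{C\nabla}\sum_{n\leq T/2}n\kappa_n\leq K^Ce^{C\nabla}\nabla\leq\exp(K^C).
\]
Extending the sum to $n\leq T$ changes it by a bounded factor.
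\end{proof}

\subsection{The deviation appears in each macroscopic observable}
\label{secLaws}
The following relations between the laws hold in every dimension. They adapt known arguments, and we prove them in Appendix~\ref{appLaws}.

\begin{lemma}\label{lemLaws}
(a) Suppose that $B\geq2$ and $P[S\geq k]\leq B/\sqrt k$ for $1\leq k\leq n$. Then Eq.~\eqref{eqHyp} holds with $K=B^C$ and $T=\lfloor\sqrt n/B^C\rfloor$.

(b) For $n\geq1$ and $0<\epsilon<m_c$, we have $P[S\geq n]\leq(2/n+C\epsilon^2)\,\chi(m_c-\epsilon)$.

(c) If $\sup_tM_t<\infty$, then $\epsilon\chi(m_c-\epsilon)$ stays bounded as $\epsilon\downarrow0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Let $B_n$ be the larger of $2$ and $\max_{k\leq n}\sqrt k\,P[S\geq k]$. The sum in Theorem~\ref{thmHorizon} is at least $\sqrt T$ for $d\leq3$, and at least $\ln(T+1)$ for $d=4$. With Lemma~\ref{lemLaws}(a), this gives $\cL(n)\leq B_n^C$ for all large $n$. So $B_n>B_{n-1}$ infinitely often, and for such large $n$,
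\[
\sqrt n\,P[S\geq n]=B_n\geq\cL(n)^{c}.
\]
The other two bounds in Eq.~\eqref{eqMain} follow, with a smaller $c$, from $a(m_c,1/n)\geq(1-e^{-1})P[S\geq n]$ and from Lemma~\ref{lemLaws}(b). Lemma~\ref{lemLaws}(c) then shows that $M_t$ is unbounded.
\end{proof}

\section{Discussion}
\label{secDiscussion}
We have shown that, on translation-invariant finite-range networks in up to four dimensions, coalescence cannot be absorbed into the parameters of a finite-variance branching process. The deviation is present in the infinite system, for isolated avalanches, and in the total activity alone. For $d\geq5$ and sufficiently spread-out connections, $M_t$ converges to a finite limit~\cite{hofstad2003} and all bounds in Eq.~\eqref{eqLaws} hold. Four is therefore the largest dimension in which these laws fail for every such connectivity.

This affects how estimates should be read. In the infinite all-to-all network, $\mER$ tends to $m$ for weak input and $m<1$~\cite{zierenberg2020}. On our lattices with $d\leq4$, Theorem~\ref{thmMain} gives
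\[
\liminf_{m\uparrow m_c}\ \lim_{h\downarrow0}\ \frac{1-\mER(m,h)}{m_c-m}=0 .
\]
The macroscopic estimate can thus understate the microscopic distance to criticality by an arbitrarily large factor, even after the shift of the critical point has been accounted for.

Our bounds are weaker than the predicted behavior. One expects $M_t$ to grow roughly as $t^{0.23}$ for $d=2$ and $t^{0.12}$ for $d=3$~\cite{sakai2018}, and one expects powers of $\ln t$ for $d=4$~\cite{janssen2004}. We have not proved that any exponent changes, and Eq.~\eqref{eqMain} is established only along a sequence. Nor have we excluded the duration law $\theta_t\leq C/t$ on its own. The constants depend on $D$, so in widely connected networks the deviation may appear only for very large avalanches.

Some restriction on the range is necessary, since heavy-tailed connections can restore mean-field behavior in low dimensions~\cite{chen2008}. Translation invariance enters when pieces of lineages are shifted and glued. Whether the result extends to spatial networks with quenched disorder remains open.

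\appendix
\section{Relations between the macroscopic laws}
\label{appLaws}

\emph{Part (a), survival probability.} We use the induction of Kozma and Nachmias~\cite{kozma2009,hofstad2013}. Let $t\leq\sqrt n$ and $y>0$. If $A_{3t}>0$, then either $S\geq yt$, or there is a first time $s\in[t,2t)$ with $0<A_s<y$. By the Markov property at that time,
\[
\theta_{3t}\leq P[S\geq yt]+y\theta_t^2 .
\]
Put $K_1=216B^2$ and $y=t/(6K_1)$. If $\theta_t\leq K_1/t$, then
\[
\theta_{3t}\leq\frac{B\sqrt{6K_1}}{t}+\frac{K_1}{6t}=\frac{K_1}{3t}.
\]
Induction over powers of three, and monotonicity, give $\theta_t\leq6K_1/(t+1)$ for $t\leq\sqrt n$.

\emph{Part (a), mean activity.} We first bound $\chi$; for unoriented percolation, such an implication is in Ref.~\cite{hutchcroft2020}. The Aizenman--Barsky inequality~\cite{aizenman1987}, which covers oriented models, states that for $h>0$,
\begin{equation}\label{eqAB}
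a\leq h\,\partial_ha+a^2+ma\,\partial_ma .
\end{equation}
That reference writes the edge probabilities as $w=1-e^{-\beta J}$ and has $\beta\partial_\beta$ in place of $m\partial_m$. Our form follows from $-(1-w)\ln(1-w)\leq w$.

The assumed tail bound gives, for $1/n\leq h\leq1$,
\[
a(m_c,h)\leq h\sum_{k\leq\lceil1/h\rceil}P[S\geq k]\leq3B\sqrt h .
\]
The final bound is trivial for $h>1$.

Let $m=m_c-\epsilon>0$, and take any $h_0\in[1/n,1]$ with $h_0^{-1/2}<\chi(m)$. At parameter $m$, put $V_t=\sum_{s\leq t}A_s$. Equation~\eqref{eqTree} gives $\langle V_t^2\rangle\leq\langle V_t\rangle^3$, and Eq.~\eqref{eqSub} gives $\langle V_{t+1}\rangle\leq(1+m_c)\langle V_t\rangle$. For the last $t$ with $\langle V_t\rangle\leq h_0^{-1/2}$, we obtain
\[
a(m,h_0)\geq h_0\langle V_t\rangle-\tfrac12h_0^2\langle V_t\rangle^3\geq\frac{\sqrt{h_0}}{2(1+m_c)} .
\]
Put $\Gamma=[6(1+m_c)B]^4$ and $a^*=a(m_c,\Gamma h_0)$. The last two displays give $a^*/a(m,h_0)\leq\Gamma^{3/4}$. Divide Eq.~\eqref{eqAB} by $a$, integrate from $m$ to $m_c$, and average over $\ln h\in[\ln h_0,\ln(\Gamma h_0)]$. Since $a$ increases in both arguments,
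\[
m_ca^*\geq\epsilon\left(1-a^*-\frac{\ln[a^*/a(m,h_0)]}{\ln\Gamma}\right)\geq\epsilon\left(\frac14-a^*\right).
\]
Thus $\epsilon\leq8m_ca^*\leq CB^3\sqrt{h_0}$. Optimizing over $h_0$ yields $\min\{\chi(m),\sqrt n\}\leq CB^3/\epsilon$.

Now take $\epsilon=m_c/(2t)$ with $1\leq t\leq\sqrt n/B^{C}$, for a sufficiently large $C$. The minimum is then $\chi(m)$, so $\chi(m)\leq CB^3t$. Keeping each open edge with probability $m/m_c$ shows that $M_s(m)\geq(m/m_c)^sM_s(m_c)\geq M_s(m_c)/2$ for $s\leq t$. Hence $\sum_{s\leq t}M_s\leq CB^3t$ at $m_c$. Averaging $\sqrt{M_t}\leq(M_s+M_{t-s})/2$ over $0\leq s\leq t$ gives $M_t\leq CB^6$.

\emph{Part (b).} This is the oriented version of Theorem 1.3 of Ref.~\cite{hutchcroft2022}, which builds on Ref.~\cite{dewan2023}. Let $m=m_c-\epsilon$. Explore the avalanche site by site, revealing outgoing edges, until $n$ sites are found or none are left. Each explored site adds at most $C\epsilon^2$ to the relative entropy of the record under $P_m$ with respect to $P_{m_c}$. The total is thus at most $C\epsilon^2\chi(m)$. Relative entropy dominates the squared Hellinger distance, so
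\[
\left(\sqrt{P_{m_c}[S\geq n]}-\sqrt{P_m[S\geq n]}\right)^2\leq C\epsilon^2\chi(m).
\]
The claim follows from $P_m[S\geq n]\leq\chi(m)/n$.

\emph{Part (c).} Let $K=\sup_tM_t(m_c)$ and $m\in[m_c/2,m_c]$. For $0\leq s<t$, let $Y_{sx}$ count the edges between times $s$ and $s+1$ that lie on an open path from $o$ to $(x,t)$. Russo's formula reads
\[
m\,\frac{dM_t}{dm}=\sum_{s=0}^{t-1}\sum_xP[Y_{sx}=1].
\]
Given all other layers of edges, $Y_{sx}$ is a sum of independent Bernoulli variables whose parameters are bounded away from one. Let $\bar Y_{sx}$ be its conditional mean. The conditional probability of $Y_{sx}=1$ is at least $\bar Y_{sx}e^{-C\bar Y_{sx}}$, and that of $Y_{sx}\geq1$ is at most $\bar Y_{sx}$.

Moreover, $\sum_x\langle\bar Y_{sx}\rangle=mM_sM_{t-s-1}\leq m_cK^2$, so $\sum_xP[\bar Y_{sx}>4m_cK^2]\leq1/4$. Since $\sum_xP[Y_{sx}\geq1]=M_t(m)$, there is $c_K>0$ such that $dM_t/dm\geq c_Kt$ whenever $M_t(m)\geq1/2$. For $\epsilon\leq m_c/2$ and $t=\lceil K/(c_K\epsilon)\rceil$, this forces $M_t(m_c-\epsilon)<1/2$. Equation~\eqref{eqSub} then gives $\chi(m_c-\epsilon)\leq2Kt$, as required.

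\begin{thebibliography}{99}
\bibitem{harris1963} T. E. Harris, \emph{The Theory of Branching Processes} (Springer, Berlin, 1963).
\bibitem{beggs2003} J. M. Beggs and D. Plenz, J. Neurosci. \textbf{23}, 11167 (2003).
\bibitem{wilting2018} J. Wilting and V. Priesemann, Nat. Commun. \textbf{9}, 2325 (2018).
\bibitem{zierenberg2020} J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, Phys. Rev. E \textbf{101}, 022301 (2020), arXiv:1905.10402.
\bibitem{hinrichsen2000} H. Hinrichsen, Adv. Phys. \textbf{49}, 815 (2000).
\bibitem{janssen2004} H.-K. Janssen and O. Stenull, Phys. Rev. E \textbf{69}, 016125 (2004).
\bibitem{zeraati2024} R. Zeraati, V. Buend\'ia, T. A. Engel, and A. Levina, Phys. Rev. Research \textbf{6}, 023131 (2024).
\bibitem{nguyen1993} B. G. Nguyen and W.-S. Yang, Ann. Probab. \textbf{21}, 1809 (1993).
\bibitem{barsky1991} D. J. Barsky and M. Aizenman, Ann. Probab. \textbf{19}, 1520 (1991).
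\bibitem{hofstad2003} R. van der Hofstad and G. Slade, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{39}, 413 (2003).
\bibitem{sakai2002} A. Sakai, J. Stat. Phys. \textbf{106}, 201 (2002).
\bibitem{sakai2018} A. Sakai, J. Stat. Phys. \textbf{171}, 462 (2018), arXiv:1709.08291.
\bibitem{dtt2018} H. Duminil-Copin, V. Tassion, and A. Teixeira, Probab. Theory Relat. Fields \textbf{171}, 685 (2018).
\bibitem{durrett1984} R. Durrett, Ann. Probab. \textbf{12}, 999 (1984).
\bibitem{harris1960} T. E. Harris, Proc. Cambridge Philos. Soc. \textbf{56}, 13 (1960).
\bibitem{aizenman1984} M. Aizenman and C. M. Newman, J. Stat. Phys. \textbf{36}, 107 (1984).
\bibitem{hammersley1962} J. M. Hammersley and D. J. A. Welsh, Q. J. Math. \textbf{13}, 108 (1962).
\bibitem{molchan1999} G. M. Molchan, Commun. Math. Phys. \textbf{205}, 97 (1999).
\bibitem{dcp2024} H. Duminil-Copin and R. Panis, \emph{An alternative approach for the mean-field behaviour of spread-out Bernoulli percolation in dimensions $d>6$}, arXiv:2410.03647.
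\bibitem{chen2008} L.-C. Chen and A. Sakai, Probab. Theory Relat. Fields \textbf{142}, 151 (2008).
\bibitem{kozma2009} G. Kozma and A. Nachmias, Invent. Math. \textbf{178}, 635 (2009).
\bibitem{hofstad2013} R. van der Hofstad and M. Holmes, Ann. Math. \textbf{178}, 665 (2013).
\bibitem{hutchcroft2020} T. Hutchcroft, Probab. Math. Phys. \textbf{1}, 147 (2020).
\bibitem{aizenman1987} M. Aizenman and D. J. Barsky, Commun. Math. Phys. \textbf{108}, 489 (1987).
\bibitem{hutchcroft2022} T. Hutchcroft, J. Stat. Phys. \textbf{189}, 6 (2022), arXiv:2106.06400.
\bibitem{dewan2023} V. Dewan and S. Muirhead, Probab. Theory Relat. Fields \textbf{185}, 41 (2023).
\end{thebibliography}
\end{document}
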